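\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemapp}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calS}{\mathcal{S}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\leftker}{leftker}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\ord}{ord}

\title{How much system identification\\ does data-driven moment matching require?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

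\begin{abstract}
Noise-free input-output data can determine moments of a linear system without determining the system. This paper finds the size of this gap for single-input single-output systems of known order $n$. The input may be chosen by arbitrary causal feedback, the interpolation points are fixed in advance, and the results hold for almost every system and initial condition. In discrete time, data that determine $k\leq n$ moments determine at least $n+k$ of the $2n+1$ degrees of freedom of the system, and data that determine more than $n$ moments identify it. The least number of samples is $2n+\min\{k,n+1\}$, and for $k\leq n$ only the output of a signal generator attains it. For a continuous-time system sampled with a zero-order hold and without aliasing, the gap closes: apart from the static gain, no moment of the continuous-time transfer function is determined before the whole system is. The proof of this last result uses the algebraic independence of logarithms. An electrical circuit illustrates the results.
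\end{abstract}

\section{Introduction}

A standard way to simplify a linear system of high order is to replace it by a small one that has the same \emph{moments}, that is, the same values and derivatives of the transfer function at a few interpolation points \cite{ABG}. Only a few numbers are then needed from the large system. When no model is available, one may hope to extract these numbers from measurements at much lower cost than that of identifying the system.

Several methods work from data. The Loewner framework \cite{MA} starts from frequency-domain samples. In the time domain, moments describe the steady-state response to a signal generator whose poles are the interpolation points \cite{Ast}, and this leads to the asymptotic estimators of \cite{BMA,SA}. Burohman, Besselink, Scherpen and Camlibel \cite{BBSC} removed the need for a steady state and for a special input. Using the notion of data informativity \cite{WETC}, they gave rank conditions that hold exactly when all systems of order $n$ consistent with one finite trajectory share a moment. Their example, a sampled electrical circuit, shows that these conditions can hold for data that do not identify the system. Numerical versions of the method, and its use in $\mathcal{H}_2$-optimal reduction, are developed in \cite{AG1,AG2}. The rank conditions test a given data set. They do not say how much less than identification an experiment can be designed to require.

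For identification itself, the corresponding question is well understood. The shortest experiment with feedback is found in \cite{CWR}, and the inputs that work for all controllable systems are characterized in \cite{SWC}. A single-input single-output system of known order $n$ needs $3n+1$ samples. Yang and Lee \cite{YL} show that a signal generator of dimension $n+1$ attains this number for almost all systems and initial states. For tasks other than identification, results that compare the required data with those for identification concern, for instance, linear quadratic regulation \cite{WETC}, and stabilizability and structural properties when the state can be measured and reset \cite{KY}. Informativity of sampled data for continuous-time stabilization is studied in \cite{EC}. We are not aware of a sharp lower bound for moment matching, or of an informativity test for continuous-time moments from sampled data.

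This paper provides both, in the noise-free single-input single-output setting of \cite{BBSC}. It makes three contributions.

First, we describe the data that determine $k$ moments at points fixed in advance without identifying the system. For any causal experiment, and for almost every system and initial condition, such data obey a second difference equation that contains the signal generator of \cite{Ast} as a factor (Theorem~\ref{thm:im}). They then determine at least $n+k$ of the $2n+1$ degrees of freedom of the system, so that $k\leq n$. If the input is chosen in advance, they determine all poles of the high-order system, even when $k=1$.

Second, under the same assumptions, we show that the least number of samples for $k$ moments is
\[
2n+\min\{k,n+1\}
\]
(Corollary~\ref{cor:bound} and Proposition~\ref{prop:upper}). Counting equations gives only $n+k$. Avoiding identification therefore saves less than one third of the samples. For $k\leq n$, the input of a shortest experiment must come from the signal generator.

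Finally, we treat a continuous-time system sampled with a zero-order hold and without aliasing, as is the circuit in \cite{BBSC}. The moments computed in \cite{BBSC} belong to the sampled system, and we ask for those of the physical one. The static gain is common to both and takes $2n+1$ samples. It turns out to be the only exception. For any other moment, any causal experiment, and almost every system and initial condition, the data determine the moment only if they identify the system (Theorem~\ref{thm:collapse}). On the way we obtain a rank test for these moments that is valid for every input and initial condition, provided that the system is minimal and its poles satisfy an explicit regularity condition (Theorem~\ref{thm:test}).

Section~\ref{sec:problem} states the two problems that we solve. Discrete-time moments are treated in Section~\ref{sec:dt} and continuous-time moments in Section~\ref{sec:ct}. Section~\ref{sec:concl} concludes, and three auxiliary results are collected in the appendix.

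\section{Problem formulation}\label{sec:problem}

Let $n\geq1$ be known, and let $z$ denote the forward shift, $zf_t=f_{t+1}$. We consider systems
\begin{equation}\label{eq:sys}
P(z)y_t=Q(z)u_t,\qquad t=0,1,\ldots,
\end{equation}
with real polynomials $P(z)=z^n+p_{n-1}z^{n-1}+\cdots+p_0$ and $Q(z)=q_nz^n+\cdots+q_0$. The system $\theta=(Q,P)$ is identified with the vector $(q_0,\ldots,q_n,-p_0,\ldots,-p_{n-1})\in\R^{2n+1}$. The true system is $\bar\theta=(\bar Q,\bar P)$. It is unknown, as is its initial condition $\eta=(y_0,\ldots,y_{n-1})\in\R^n$.

The data at time $T$ are the $T+1$ samples $U=(u_0,\ldots,u_T)$ and $Y=(y_0,\ldots,y_T)$. We write $\Sigma_T$ for the set of systems that satisfy \eqref{eq:sys} for $0\leq t\leq T-n$. This is the affine space $\Sigma_T=\bar\theta+\calR_T$, where
\begin{equation}\label{eq:R}
\calR_T=\bigl\{(a,b)\in\R[z]^2 \bigm| \deg a\leq n,\ \deg b\leq n-1,\ a(z)u_t=b(z)y_t\text{ for }0\leq t\leq T-n\bigr\}.
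\end{equation}
We also allow $T=n-1$, in which case there is no equation and $\Sigma_{n-1}=\R^{2n+1}$. A polynomial with a negative degree bound is zero.

The data are \emph{informative for system identification} if $\calR_T=\{0\}$. Since \eqref{eq:R} contains $T-n+1$ equations,
\begin{equation}\label{eq:count}
\dim\calR_T\geq 3n-T,
\end{equation}
so identification takes at least $3n+1$ samples.

\subsection{Informativity for moment matching}

Suppose that the moments of orders $0,\ldots,k_i$ are wanted at distinct points $\sigma_i\in\C$, and that this request is closed under conjugation. We encode it in the real monic polynomial
\[
W(z)=\prod_i(z-\sigma_i)^{k_i+1},
\]
whose degree $k$ is the number of moments.

\begin{defn}\label{def:inf}
Let $W$ and $\bar P$ be coprime. The data are \emph{informative for $W$} if
\begin{equation}\label{eq:inf}
W\text{ divides }a\bar P-b\bar Q\quad\text{for all }(a,b)\in\calR_T.
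\end{equation}
\end{defn}

\begin{rem}
This is the notion of \cite{BBSC}. There, informativity of order $k_i$ at $\sigma_i$ means that there are unique numbers $M_0,\ldots,M_{k_i}$ such that every $(Q,P)\in\Sigma_T$ satisfies
\[
Q^{(j)}(\sigma_i)=\sum_{l=0}^j\binom{j}{l}M_lP^{(j-l)}(\sigma_i),\qquad 0\leq j\leq k_i.
\]
As $\bar P(\sigma_i)\neq0$, the true system forces $M_l=\bar G^{(l)}(\sigma_i)$, where $\bar G=\bar Q/\bar P$. The equations then say that $Q-\bar GP$ vanishes to order at least $k_i+1$ at $\sigma_i$. For $(Q,P)=(\bar Q+a,\bar P+b)$, this function equals $(a\bar P-b\bar Q)/\bar P$.
\end{rem}

\subsection{Experiments}

\begin{defn}
An \emph{experiment} is a sequence of Borel functions $\pi_t$ that selects the inputs as $u_t=\pi_t(y_0,\ldots,y_{t-1})$. It is \emph{open loop} if every $\pi_t$ is constant.
\end{defn}

No linearity, continuity or time invariance is required. Once an experiment is fixed, the data are functions of $(\bar\theta,\eta)\in\R^{3n+1}$, and ``almost every'' refers to Lebesgue measure on this space. One may equally use the initial state $x_0$ of the observer canonical realization in place of $\eta$. Indeed, each entry of $\eta$ is the corresponding entry of $x_0$ plus a Borel function of $\bar\theta$ and the preceding entries, so the change of variables preserves measure.

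\begin{problem}\label{prob:dt}
Given $W$, find what data informative for $W$ must reveal about the system, and find the least number of samples with which an experiment can produce such data.
\end{problem}

\begin{problem}\label{prob:ct}
Answer the same questions for the moments of a continuous-time system whose samples obey \eqref{eq:sys}.
\end{problem}

The following consequence of causality will be used in both problems. The equations in \eqref{eq:R} involve $u_0,\ldots,u_T$ and $y_0,\ldots,y_{T-1}$, but not $y_T$. Hence
\begin{equation}\label{eq:causal}
\calR_T\text{ is a function of }y_0,\ldots,y_{T-1}.
\end{equation}
The orthogonal projector onto $\calR_T$ is a Borel function of these outputs. So are the particular elements of $\calR_T$ selected in the proofs below, since they can be computed by Gaussian elimination.

\section{The cost of discrete-time moments}\label{sec:dt}

A moment is a ratio $Q(\sigma)/P(\sigma)$, and data may fix a ratio without fixing its numerator or its denominator. The next lemma shows that an experiment almost never achieves this at a given point.

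\begin{lem}\label{lem:ratio}
Fix an experiment and $\sigma\in\C$. For almost every $(\bar\theta,\eta)$, the following holds for all $T\geq n$ and $m\geq1$. If $(z-\sigma)^m$ divides $a\bar P-b\bar Q$ for all $(a,b)\in\calR_T$, then it divides both $a$ and $b$ for all $(a,b)\in\calR_T$.
\end{lem}

\begin{proof}
We may assume that $\bar P(\sigma)\neq0$. Let $\tau$ be the least $t\geq n-1$, if there is one, such that
\begin{equation}\label{eq:tau}
a(\sigma)\bar P(\sigma)=b(\sigma)\bar Q(\sigma)\quad\text{for all }(a,b)\in\calR_t.
\end{equation}
We have $\tau\geq n$ because $(1,0)\in\calR_{n-1}$, and the hypothesis of the lemma implies $\tau\leq T$. As $\tau$ takes countably many values, it suffices to fix $t\geq n$ and consider those $(\bar\theta,\eta)$ for which $\tau=t$.

Let $(c_1,c_2)\in\C^2$ be a Borel function of $y_0,\ldots,y_{t-1}$. We claim that, almost everywhere on $\{\tau=t\}$,
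\begin{equation}\label{eq:claim}
c_1\bar P(\sigma)=c_2\bar Q(\sigma)\quad\Longrightarrow\quad c_1=c_2=0.
\end{equation}
The function $\ell(Q,P)=c_1P(\sigma)-c_2Q(\sigma)$ is affine. Its zero set in $\Sigma_{t-1}$ is therefore either all of $\Sigma_{t-1}$ or a null subset. By Lemma~\ref{lem:gauss} in the appendix, outside a null set of $(\bar\theta,\eta)$, the equality $\ell(\bar\theta)=0$ implies that $\ell$ vanishes on $\Sigma_{t-1}$. Suppose that this happens with $(c_1,c_2)\neq0$. Then $c_2\neq0$, since $\bar P(\sigma)\neq0$. With $M=c_1/c_2$, we get $\bar Q(\sigma)=M\bar P(\sigma)$ and $a(\sigma)=Mb(\sigma)$ for all $(a,b)\in\calR_{t-1}$. Thus \eqref{eq:tau} already holds at time $t-1$, which contradicts $\tau=t$. This proves \eqref{eq:claim}.

Let $(a,b)$ be any of the $2n+1$ columns of the orthogonal projector onto $\calR_t$. By \eqref{eq:causal}, we may apply \eqref{eq:claim} to $(c_1,c_2)=(a(\sigma),b(\sigma))$. Together with \eqref{eq:tau}, this shows that every element of $\calR_t$ vanishes at $\sigma$.

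If $\calR_T=\{0\}$, there is nothing to prove. Otherwise $\calR_t\supseteq\calR_T$ is nonzero, and we apply Lemma~\ref{lem:kernel}(i) with $w=(u,-y)$, $\nu=(n,n-1)$ and $N=t-n+1$. It gives a nonzero pair $(a_0,b_0)$, determined by $\calR_t$ up to scaling, of which all elements of $\calR_t$ are polynomial multiples. It also gives $(a_0,b_0)\in\calR_T$. Write
\[
(a_0,b_0)=(z-\sigma)^{m_0}(\tilde a,\tilde b),\qquad(\tilde a(\sigma),\tilde b(\sigma))\neq0.
\]
A second application of \eqref{eq:claim}, now to $(\tilde a(\sigma),\tilde b(\sigma))$, shows that $a_0\bar P-b_0\bar Q$ vanishes to order exactly $m_0$ at $\sigma$. The hypothesis then yields $m\leq m_0$. Hence $(z-\sigma)^m$ divides every element of $\calR_t$, and so every element of $\calR_T$.
\end{proof}

We can now state the first main result.

\begin{thm}\label{thm:im}
Fix an experiment and a real monic polynomial $W$ of degree $k\geq1$. For almost every $(\bar\theta,\eta)$ and all $T\geq n$, the data are informative for $W$ if and only if one of the following holds.
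\begin{enumerate}
\item[(i)] The data are informative for system identification.
\item[(ii)] There are an integer $d$ with $k\leq d\leq n$ and real polynomials $\alpha$, $\beta$, not both zero, with $\deg\alpha\leq d-k$ and $\deg\beta\leq d-k-1$, such that
\begin{equation}\label{eq:law}
W(z)\bigl(\alpha(z)u_t-\beta(z)y_t\bigr)=0,\qquad0\leq t\leq T-d,
\end{equation}
and
\begin{equation}\label{eq:Sigma}
\Sigma_T=\bigl\{(\bar Q+fW\alpha,\ \bar P+fW\beta)\bigm|f\in\R[z],\ \deg f\leq n-d\bigr\}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
For almost every $\bar\theta$, the polynomials $W$ and $\bar P$ are coprime. Both (i) and (ii) clearly imply \eqref{eq:inf}. Conversely, assume \eqref{eq:inf} and $\calR_T\neq\{0\}$. Lemma~\ref{lem:ratio}, applied to each root of $W$, shows that $W$ divides every element of $\calR_T$. In particular, these elements have a common zero, so Lemma~\ref{lem:kernel}(i) applies with $N=T-n+1$. It gives an integer $e\geq0$ and a nonzero pair $(a_0,b_0)$ with
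\[
\calR_T=\{f\cdot(a_0,b_0)\mid\deg f\leq e\}.
\]
With $d=n-e$, it also gives $\deg a_0\leq d$, $\deg b_0\leq d-1$, and $a_0(z)u_t=b_0(z)y_t$ for $0\leq t\leq T-d$. It remains to write $(a_0,b_0)=W\cdot(\alpha,\beta)$. Since this pair is nonzero, $d\geq k$.
\end{proof}

\begin{rem}
For $\beta=0$, equation \eqref{eq:law} describes a signal generator that has the interpolation points among its poles. For $\deg\alpha=d-k$, it describes a linear feedback law $\alpha(z)u_t=\beta(z)y_t+v_t$, driven by a signal with $W(z)v_t=0$. So an experiment that avoids identification contains a model of the interpolation points, although nothing of the kind was assumed of the functions $\pi_t$. This resembles the internal model principle of regulator theory \cite{FW}.
\end{rem}

\begin{cor}\label{cor:bound}
Fix an experiment and a real monic polynomial $W$ of degree $k\geq1$. For almost every $(\bar\theta,\eta)$, the following statements hold whenever the data at a time $T\geq n$ are informative for $W$.
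\begin{enumerate}
\item[(a)] The codimension of $\Sigma_T$ is at least $n+\min\{k,n+1\}$, and
\begin{equation}\label{eq:bound}
T+1\geq2n+\min\{k,n+1\}.
\end{equation}
In particular, if $k>n$, the data are informative for system identification.
\item[(b)] If $k\leq n$ and equality holds in \eqref{eq:bound}, then $W(z)u_t=0$ for $0\leq t\leq T-k$, and all systems in $\Sigma_T$ have the denominator $\bar P$.
\item[(c)] If the experiment is open loop, then all systems in $\Sigma_T$ have the denominator $\bar P$.
\item[(d)] Further samples give no further moment before they identify the system. That is, if $T'>T$, $\calR_{T'}\neq\{0\}$, and the data at time $T'$ are informative for a polynomial $V$ coprime with $\bar P$, then so are the data at time $T$.
\end{enumerate}
\end{cor}

\begin{proof}
In case (i) of Theorem~\ref{thm:im}, we have $\Sigma_T=\{\bar\theta\}$ and $T+1\geq3n+1$, so all four statements hold trivially. Consider case (ii). Then $\dim\calR_T=n-d+1$, so $\Sigma_T$ has codimension $n+d$, and \eqref{eq:count} gives
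\begin{equation}\label{eq:Td}
T+1\geq2n+d.
\end{equation}
Since $d\geq k$, this proves (a). Equality in \eqref{eq:bound} forces $d=k$. Then $\beta=0$ and $\alpha$ is a nonzero constant, which proves (b).

For (c), write $[f]=(f_0,\ldots,f_{2n-1})\in\R^{2n}$ for the first $2n$ terms of a sequence $f$. Let $\calS$ be the span of the vectors $[z^lW(z)u]$, $0\leq l\leq n-k$. This space does not depend on $(\bar\theta,\eta)$, and $\dim\calS\leq n$. We claim that the $n$ vectors $[z^lW(z)y]$, $0\leq l<n$, are linearly independent modulo $\calS$ for almost every $(\bar\theta,\eta)$. Their entries are polynomials in $(\bar\theta,\eta)$, so one instance suffices. The vectors $[\mu^t]$ with $\mu\in\R$ and $W(\mu)\neq0$ span $\R^{2n}$. Hence $n$ of them, say for $\mu_1,\ldots,\mu_n$, are independent modulo $\calS$. Take $\bar Q=0$, $\bar P=\prod_i(z-\mu_i)$ and $y_t=\sum_i\mu_i^t$. If $\deg g<n$ and
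\[
[g(z)W(z)y]=\sum_ig(\mu_i)W(\mu_i)[\mu_i^t]\in\calS,
\]
then $g$ vanishes at all $\mu_i$, so $g=0$. This proves the claim. By \eqref{eq:Td}, equation \eqref{eq:law} holds for $0\leq t\leq2n-1$. Thus $[\beta(z)W(z)y]\in\calS$, and the claim gives $\beta=0$. Now (c) follows from \eqref{eq:Sigma}.

For (d), the last statement of Lemma~\ref{lem:kernel} gives $(W\alpha,W\beta)\in\calR_{T'}$. Hence $V$ divides $W\alpha\bar P-W\beta\bar Q$. By \eqref{eq:Sigma}, it divides $a\bar P-b\bar Q$ for all $(a,b)\in\calR_T$.
\end{proof}

The bound \eqref{eq:bound} is attained in open loop. We say that $u$ has \emph{minimal polynomial} $W$ if the polynomials $f$ with $f(z)u=0$ are exactly the multiples of $W$. An example is the solution of $W(z)u=0$ whose first $k$ terms are $0,\ldots,0,1$.

\begin{prop}\label{prop:upper}
Let the input be a fixed sequence with minimal polynomial $W$ of degree $k$. If $W$ and $\bar P$ are coprime, then for every $\eta$ the first $2n+k$ samples are informative for $W$. If $k=n+1$, these $3n+1$ samples are informative for system identification for almost every $(\bar\theta,\eta)$.
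\end{prop}

\begin{proof}
Let $T=2n+k-1$ and $(a,b)\in\calR_T$. The sequence $\varepsilon=a(z)u-b(z)y$ is annihilated by the monic polynomial $W\bar P$ of degree $n+k$, and its first $n+k$ terms vanish. Hence $\varepsilon=0$, and $0=\bar P(z)\varepsilon=(a\bar P-b\bar Q)(z)u$. So $W$ divides $a\bar P-b\bar Q$. The second statement follows from Corollary~\ref{cor:bound}(a).
\end{proof}

This completes the solution of Problem~\ref{prob:dt}. The upper bound is the easy direction. For $W=z-1$ it corresponds to the exactness of the Shanks transformation \cite{Sha}, and its second statement is essentially \cite[Corollary~2]{YL}.

\begin{rem}
Two restrictions in Corollary~\ref{cor:bound} cannot be removed.

The first is the exceptional null set. Suppose that the initial condition in Proposition~\ref{prop:upper} happens to be the steady-state one, so that $W(z)y=0$. Then $W$ alone annihilates $\varepsilon$, and $n+k$ samples suffice.

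The second is that $W$ is fixed in advance. Take $u_0=0$ and $u_{t+1}=y_t$, and let $\chi=z\bar P-\bar Q$. Then $\chi(z)u=0$. In fact $\chi$ is the minimal polynomial of $u$ for almost every $(\bar\theta,\eta)$, because this amounts to the nonvanishing of a Hankel determinant and holds for $\eta=(0,\ldots,0,1)$. For $(a,b)\in\calR_{2n}$, the sequence $(a-zb)(z)u$ has $n+1$ leading zeros and is annihilated by $\chi$, so it vanishes. As $\deg(a-zb)\leq n$, we get $a=zb$ and $a\bar P-b\bar Q=b\chi$. Thus $2n+1$ samples give $n+1$ moments, but at the closed-loop poles, which the user does not choose. On the other hand, a countable union of null sets is null. So Theorem~\ref{thm:im} and Corollary~\ref{cor:bound} remain valid if $W$ is selected after the experiment from a fixed countable family, such as the monic polynomials with rational coefficients.
\end{rem}

\begin{exmp}\label{ex:one}
In the example of \cite{BBSC}, $n=4$, $T=20$, and the input is the sum of a ramp and a sinusoid. Its minimal polynomial is
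\begin{equation}\label{eq:Wex}
W(z)=(z-1)^2(z^2-\sqrt2z+1).
\end{equation}
The four moments computed there are exactly those encoded by $W$. By Proposition~\ref{prop:upper}, the first $12$ samples already determine them. By Corollary~\ref{cor:bound}, any experiment with $11$ samples fails to do so for almost every system and initial condition. Since $(W,0)\in\calR_T$, the data do not identify the system. However, for almost every system and initial condition, Theorem~\ref{thm:im} gives $\Sigma_T=\{(\bar Q+cW,\bar P)\mid c\in\R\}$. The data then fix eight of the nine degrees of freedom, including all four poles.
\end{exmp}

\section{The cost of continuous-time moments}\label{sec:ct}

Consider now a continuous-time system $\dot x=Ax+Bu$, $y=Cx+Du$ with $n$ states. Its input is held constant between sampling instants, and time is scaled so that the sampling period is $1$. We assume that there is no aliasing, meaning that the eigenvalues of $A$ lie in the strip $|\operatorname{Im}\lambda|<\pi$. The samples obey \eqref{eq:sys} with $P(z)=\det(zI-e^A)$. The systems obtained in this way form the open set
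\[
\Omega=\{(Q,P)\mid P\text{ has no root in }(-\infty,0]\}.
\]
For $(Q,P)\in\Omega$, let $\mu_1,\ldots,\mu_n$ be the roots of $P$. The eigenvalues of $A$ are then the principal logarithms $\lambda_i=\Log\mu_i$.

\begin{defn}
Let $s\in\C$. The polynomial $P$ is \emph{regular at $s$} if its roots are simple, none of them lies in $(-\infty,0]\cup\{1\}$, and $\lambda_i+\lambda_l\neq2s$ for all $i$ and $l$, including $i=l$.
\end{defn}

Regularity is an open condition. It holds almost everywhere in $\Omega$, since $\lambda_i+\lambda_l=2s$ implies the algebraic relation $\mu_i\mu_l=e^{2s}$. If $\operatorname{Re}s\geq0$, it holds for every asymptotically stable system in $\Omega$ with simple poles.

Let $P$ be regular at $s$. Sampling with a zero-order hold turns a term $r/(s-\lambda)$ of the transfer function into $r\lambda^{-1}(e^\lambda-1)/(z-e^\lambda)$, see \cite{AW}. The residue of $Q/P$ at $\mu_i$ is $Q(\mu_i)/P'(\mu_i)$. The continuous-time transfer function is therefore
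\[
G_{\mathrm c}(s)=q_n+\sum_{i=1}^n\frac{\kappa_i\lambda_i}{s-\lambda_i}
=\frac{Q(1)}{P(1)}+\sum_{i=1}^n\frac{\kappa_is}{s-\lambda_i},
\qquad
\kappa_i=\frac{Q(\mu_i)}{(\mu_i-1)P'(\mu_i)}.
\]
Fix $s\in\C$ and $j\geq0$, and denote the $j$-th moment $G_{\mathrm c}^{(j)}(s)$ by $F(Q,P)$. Differentiation gives
\begin{equation}\label{eq:F}
F(Q,P)=\delta_{j0}\frac{Q(1)}{P(1)}+\sum_{i=1}^n\kappa_i\,h(s-\lambda_i),
\qquad
h(v)=\begin{cases}s\,v^{-1},&j=0,\\(-1)^jj!\,\bigl(s\,v^{-j-1}-v^{-j}\bigr),&j\geq1,\end{cases}
\end{equation}
where $\delta_{j0}$ is the Kronecker delta. The function $F$ is linear in $Q$, and it is analytic where $P$ is regular. The function $h$ is a polynomial in $1/v$ without constant term, and it is zero only for $(s,j)=(0,0)$.

\begin{defn}\label{def:ct}
Let $\bar P$ be regular at $s$. The data are \emph{informative for the $j$-th continuous-time moment at $s$} if $F$ is constant on a neighbourhood of $\bar\theta$ in $\Sigma_T$.
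\end{defn}

This requirement is deliberately weak, which makes the lower bound stronger. The moments of lower order need not be determined. Moreover, only systems close to the true one are compared, so the bound also applies under prior knowledge of an open property such as asymptotic stability.

For the static gain, $(s,j)=(0,0)$, we have $F=Q(1)/P(1)$. Definition~\ref{def:ct} then reduces to informativity for $W=z-1$, which takes $2n+1$ samples by Section~\ref{sec:dt}. In all other cases the logarithms in \eqref{eq:F} do not cancel, in the following sense.

\begin{lem}\label{lem:trans}
Let $(s,j)\neq(0,0)$, and let $(Q,P)$ be a system with $P$ regular at $s$. Let $a$, $b$ be real polynomials with $\deg a\leq n$ and $\deg b\leq n-1$, such that $b\neq0$ and $aP\neq bQ$. Then $c\mapsto F(Q+ca,P+cb)$ is not constant on any real interval around $0$.
\end{lem}

\begin{proof}
Write $P=gP_1$ and $b=gb_1$, where $g$ is the monic greatest common divisor. Put $m=\deg P_1$, so that $m>\deg b_1\geq0$. For small complex $c$, the roots of $P+cb=g\,(P_1+cb_1)$ are simple and holomorphic in $c$. Those of $g$ are constant. Let $\mu_1(c),\ldots,\mu_m(c)$ be the others. They satisfy $f(\mu_i(c))=c$, where $f=-P_1/b_1$ is a rational function of degree $m$. In particular, they are not constant.

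We work with germs of meromorphic functions at $c=0$. The field $K=\C(c,\mu_1,\ldots,\mu_m)$ is closed under differentiation, because $\mu_i'=1/f'(\mu_i)$. As a finite extension of $\C(c)$, it is the field of meromorphic functions on a compact Riemann surface $X$. We have $[\C(\mu_i):\C(c)]=\deg f=m$, so the degree of $\mu_i$ as a function on $X$ is
\begin{equation}\label{eq:deg}
[K:\C(\mu_i)]=[K:\C(c)]/m,
\end{equation}
which does not depend on $i\leq m$.

All coefficients $\kappa_i$ of the system $(Q+ca,P+cb)$ belong to $K$. For $i\leq m$ they are nonzero. Otherwise $\mu_i(c)$ would be a common root of $Q+ca$ and $P+cb$ for all small $c$. It would then be a root of the fixed nonzero polynomial $aP-bQ=a(P+cb)-b(Q+ca)$, which is impossible for a nonconstant function.

Suppose that $F(Q+ca,P+cb)$ is constant for small real $c$, and hence for small complex $c$. The first term of \eqref{eq:F} and the terms of the constant roots lie in $K$. With $v_i=s-\Log\mu_i(c)$, we obtain
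\begin{equation}\label{eq:inK}
\sum_{i=1}^m\kappa_i\,h(v_i)\in K.
\end{equation}
We derive a contradiction in three steps.

\emph{Step 1: no two of $v_1,\ldots,v_m$ are proportional over $\C$.} Suppose that $v_i=\gamma v_l$ with $i\neq l$ and $\gamma\in\C$. Differentiating gives the identity $d\mu_i/\mu_i=\gamma\,d\mu_l/\mu_l$ between meromorphic differentials on $X$. Taking residues, we find $\ord_x\mu_i=\gamma\ord_x\mu_l$ for all $x\in X$. Since $\mu_l$ has a zero, $\gamma$ is rational. Summing absolute values over $x$ and using \eqref{eq:deg} gives $|\gamma|=1$. Now evaluate at $c=0$. If $\gamma=1$, then $P$ has a double root. If $\gamma=-1$, then $\lambda_i+\lambda_l=2s$. Both contradict regularity.

\emph{Step 2: the $v_i$ are polynomials of degree one in independent variables.} Choose $t_1,\ldots,t_r$ among the $v_i$ so that they form a basis of the $\C$-span of $v_1,\ldots,v_m$ modulo constants. Their derivatives lie in $K$. If they were algebraically dependent over $K$, then by Ostrowski's theorem (Lemma~\ref{lem:ostrowski}) some nontrivial $\C$-linear combination $\varphi$ of them would lie in $K$. The differential $d\varphi$ is a $\C$-linear combination of the $d\mu_i/\mu_i$, so it has at most simple poles on $X$. A pole of $\varphi$ would be a multiple pole of $d\varphi$. Hence $\varphi$ has no poles and is constant, contrary to the choice of the $t_i$. It follows that $K[t_1,\ldots,t_r]$ is a polynomial ring. Each $v_i$ is an element of this ring of degree exactly one, with coefficients in $\C$.

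\emph{Step 3: a pole that cannot cancel.} By Steps~1 and~2, the $v_i$ are irreducible and pairwise non-associate in $K[t_1,\ldots,t_r]$. Consider the order with respect to the prime $v_1$ in the field of fractions. The term $\kappa_1h(v_1)$ has negative order, because $\kappa_1\in K\setminus\{0\}$ and $h$ is a nonconstant polynomial in $1/v$. The other terms in \eqref{eq:inK} have nonnegative order, and so does every element of $K$. This contradicts \eqref{eq:inK}.
\end{proof}

The lemma leads to a continuous-time counterpart of the rank conditions of \cite{BBSC}. As in that paper, let $H_n(U)$ be the Hankel matrix with entries $u_{i+t}$, where $0\leq i\leq n$ and $0\leq t\leq T-n$. Let $\bar H_n(Y)$ be the one with entries $y_{i+t}$, where $0\leq i\leq n-1$ and $0\leq t\leq T-n$. Finally, put
\[
\psi=\begin{bmatrix}F(1,\bar P)&F(z,\bar P)&\cdots&F(z^n,\bar P)\end{bmatrix}^\top\in\C^{n+1}.
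\]

\begin{thm}\label{thm:test}
Let $(s,j)\neq(0,0)$, let $\bar P$ be regular at $s$, and let $\bar P$ and $\bar Q$ be coprime. For every input, every initial condition and every $T\geq n$, the data are informative for the $j$-th continuous-time moment at $s$ if and only if
\begin{equation}\label{eq:rank1}
\rank\begin{bmatrix}H_n(U)\\\bar H_n(Y)\end{bmatrix}=\rank H_n(U)+n
\end{equation}
and
\begin{equation}\label{eq:rank2}
\rank\begin{bmatrix}H_n(U)&\psi\end{bmatrix}=\rank H_n(U).
\end{equation}
Condition \eqref{eq:rank1} says that all systems in $\Sigma_T$ have the denominator $\bar P$. When it holds, $\psi$ can therefore be computed from the data.
\end{thm}

\begin{proof}
Identify a polynomial with its row of coefficients. The space $\calR_T$ always contains $\leftker H_n(U)\times\{0\}$. By comparing dimensions, \eqref{eq:rank1} is equivalent to
\begin{equation}\label{eq:b0}
\calR_T=\leftker H_n(U)\times\{0\},
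\end{equation}
that is, to $b=0$ for all $(a,b)\in\calR_T$.

Suppose that some $(a,b)\in\calR_T$ has $b\neq0$. Then $a\bar P\neq b\bar Q$, because $\bar P$ and $\bar Q$ are coprime and $\deg b<n$. By Lemma~\ref{lem:trans}, the data are not informative. So \eqref{eq:rank1} is necessary. If it holds, then $\Sigma_T$ consists of the systems $(\bar Q+a,\bar P)$ with $a\in\leftker H_n(U)$, and
\[
F(\bar Q+a,\bar P)=F(\bar Q,\bar P)+F(a,\bar P)=F(\bar Q,\bar P)+a\psi.
\]
Hence the data are informative if and only if $\leftker H_n(U)$ annihilates $\psi$, which is \eqref{eq:rank2}.
\end{proof}

All poles must thus be learned. It is conceivable that an experiment could learn them first, compute $\psi$, and then steer the input so that \eqref{eq:rank2} holds before $H_n(U)$ has full row rank. The second main result excludes this. The reason is that, by the time the poles are known, the element of $\leftker H_n(U)$ that will be the last to disappear is already fixed.

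\begin{thm}\label{thm:collapse}
Fix an experiment and $(s,j)\neq(0,0)$. For almost every $(\bar\theta,\eta)\in\Omega\times\R^n$ and all $T\geq n$, the data are informative for the $j$-th continuous-time moment at $s$ if and only if they are informative for system identification. If the experiment is open loop, this holds for almost every $\bar\theta\in\Omega$ and every $\eta$.
\end{thm}

\begin{proof}
We may assume that $\bar P$ is regular at $s$ and coprime with $\bar Q$. Only the `only if' part needs proof.

We begin with an observation. Let $a_0\neq0$ be a real polynomial of degree at most $n$. Let $\mathcal{A}\subseteq\R^{2n+1}$ be an affine space that has a direction $(a,b)$ with $b\neq0$. Then
\begin{equation}\label{eq:null}
\{(Q,P)\in\mathcal{A}\mid P\text{ is regular at }s\text{ and }F(a_0,P)=0\}\text{ is a null subset of }\mathcal{A}.
\end{equation}
Indeed, on a line with direction $(a,b)$, the function in question is $c\mapsto F(a_0,P+cb)$. It is analytic on the open set of $c$ for which $P+cb$ is regular. It is nowhere locally constant, by Lemma~\ref{lem:trans} with $a_0$ in place of $Q$ and $0$ in place of $a$. So it has at most countably many zeros on each such line, and \eqref{eq:null} follows from Fubini's theorem.

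Let $\tau$ be the least $t\geq n-1$, if there is one, such that $b=0$ for all $(a,b)\in\calR_t$. Since $(0,1)\in\calR_{n-1}$, we have $\tau\geq n$. Suppose that the data at time $T$ are informative for the moment and that $\calR_T\neq\{0\}$. Theorem~\ref{thm:test} gives $\tau\leq T$, and therefore $\calR_\tau\neq\{0\}$. Conditions \eqref{eq:rank1} and \eqref{eq:b0} hold at both times $\tau$ and $T$. By \eqref{eq:rank1}, the rank of $H_n(U)$ at time $\tau$ is smaller than its number of columns. So Lemma~\ref{lem:kernel}(ii) applies with $w=u$, $\nu=n$ and $N=\tau-n+1$. Let $a_0$ be the monic polynomial of least degree with $(a_0,0)\in\calR_\tau$. The lemma shows that $(a_0,0)\in\calR_T$, and \eqref{eq:rank2} then gives
\begin{equation}\label{eq:event}
F(a_0,\bar P)=0.
\end{equation}

Now fix $t\geq n$. By \eqref{eq:causal}, the outputs $y_0,\ldots,y_{t-1}$ decide whether $\tau=t$ and $\calR_t\neq\{0\}$, and in that case they determine $a_0$. Moreover, if $\tau=t$, then $\Sigma_{t-1}$ has a direction $(a,b)$ with $b\neq0$. We can thus use \eqref{eq:null} with $\mathcal{A}=\Sigma_{t-1}$. By Lemma~\ref{lem:gauss}, the set of $(\bar\theta,\eta)$ for which $\tau=t$, $\calR_t\neq\{0\}$ and \eqref{eq:event} all hold is null. Taking the union over $t$ proves the first statement.

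In an open-loop experiment, $H_n(U)$ does not depend on $(\bar\theta,\eta)$. For each $T$ with $\leftker H_n(U)\neq\{0\}$, choose a nonzero element $a_T$ of this kernel. By \eqref{eq:null} with $\mathcal{A}=\R^{2n+1}$, almost every $\bar\theta\in\Omega$ satisfies $F(a_T,\bar P)\neq0$ for all these $T$. For such $\bar\theta$ and any $\eta$, condition \eqref{eq:rank2} forces $\leftker H_n(U)=\{0\}$. Together with \eqref{eq:b0}, this gives $\calR_T=\{0\}$.
\end{proof}

This solves Problem~\ref{prob:ct}. By \eqref{eq:count} and Proposition~\ref{prop:upper}, a single continuous-time moment other than the static gain takes exactly $3n+1$ samples for almost every system and initial condition.

\begin{rem}
The exceptional set in Theorem~\ref{thm:collapse} can be nonempty. Let $n=1$ and $\bar P=z-e^\lambda$ with $\lambda<0$, and let $s>0$ and $j=0$. Then $F(Q,\bar P)=Q(\sigma)/\bar P(\sigma)$ for all $Q$, where $\sigma=e^\lambda+(e^\lambda-1)(s-\lambda)/\lambda$. Apply $u_t=\sigma^t$, with any initial condition other than the steady-state one. Then $\calR_2$ is spanned by $(z-\sigma,0)$, so the data determine the moment but not the system. The choice of this input, however, uses the unknown pole.
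\end{rem}

\begin{exmp}
We verify directly that the circuit of \cite{BBSC} is not exceptional. Its state matrix is
\[
\begin{bmatrix}-8&8&0&0\\8&-13&5&0\\0&5&-6&1\\0&0&1&-5\end{bmatrix}.
\]
This matrix is symmetric, negative definite and irreducibly tridiagonal, so $\bar P$ has four distinct roots in $(0,1)$. The sampling period is $0.2$~s, and the sinusoid in the input has frequency $5\pi/4$~rad/s. After scaling time, the frequency response of the circuit at this frequency is the moment with $j=0$ and $s=\mathrm{i}\pi/4$. Note that $e^s$ is a root of the polynomial $W$ in \eqref{eq:Wex}.

For any initial condition, the systems $(\bar Q+cW,\bar P)$, $c\in\R$, are consistent with the data. They are all asymptotically stable, and they share the four discrete-time moments of Example~\ref{ex:one}. Their continuous-time moments are $F(\bar Q,\bar P)+cF(W,\bar P)$. By \eqref{eq:F} and $W(1)=0$, the number $F(W,\bar P)/s$ is the sum of the residues of
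\[
\frac{W(z)}{\bar P(z)(z-1)(s-\Log z)}
\]
at the roots of $\bar P$. This function has no other poles in $\C\setminus(-\infty,0]$, since $W$ vanishes at $1$ and at $e^s$. It is bounded near $0$ and is $O(1/(|z|\ln|z|))$ at infinity. Integration along a keyhole contour around the negative real axis therefore gives
\[
F(W,\bar P)=-s\int_0^\infty\frac{W(-x)}{\bar P(-x)(1+x)}\,\frac{dx}{(s-\ln x)^2+\pi^2}.
\]
The first factor of the integrand is positive. The real part of $(s-\ln x)^2+\pi^2$ is $(\ln x)^2+15\pi^2/16>0$. Hence the integral has positive real part, and $F(W,\bar P)\neq0$. So the data determine the response of the sampled system at $5\pi/4$~rad/s exactly, while the responses of the consistent continuous-time systems at the same frequency form an unbounded set.
\end{exmp}

\section{Conclusion}\label{sec:concl}

We have determined how much can be gained by matching moments without identifying the system, for interpolation points fixed in advance and for almost every single-input single-output system of known order $n$ and initial condition. For $k\leq n$ discrete-time moments, the best causal experiment saves exactly $n+1-k$ of the $3n+1$ samples, and it must use a signal generator. For more than $n$ moments, nothing is saved. For a continuous-time system sampled with a zero-order hold and without aliasing, nothing is saved for any moment other than the static gain.

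These results concern exact moments and noise-free data. They do not exclude good approximations from fewer samples under quantitative prior knowledge. Lower bounds for such approximations, and the counterpart of Theorem~\ref{thm:collapse} for other hold devices and for several inputs, are not addressed here.

\appendix
\section{Auxiliary results}

The first lemma concerns kernels of Hankel matrices. Its scalar case belongs to the classical theory of such kernels \cite{HR}, and we include a direct proof. Let $w=(w^1,\ldots,w^m)$ be real sequences, and let $\nu=(\nu_1,\ldots,\nu_m)$ be nonnegative integers. For $N\geq1$ and $l\geq0$, define
\[
\calK_l(N)=\bigl\{r\in\R[z]^m\bigm|\deg r_i\leq\nu_i-l\text{ for all }i,\ r(z)w_t=0\text{ for }0\leq t<N+l\bigr\},
\]
where $r(z)w=\sum_ir_i(z)w^i$. For $N=T-n+1$, the space $\calK_0(N)$ equals $\calR_T$ if $w=(u,-y)$ and $\nu=(n,n-1)$. It equals $\leftker H_n(U)$ if $w=u$ and $\nu=n$.

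\begin{lemapp}\label{lem:kernel}
Suppose that $\calK_0(N)\neq\{0\}$ and that one of the following holds.
\begin{enumerate}
\item[(i)] There is $\sigma\in\C$ such that $r(\sigma)=0$ for all $r\in\calK_0(N)$.
\item[(ii)] We have $m=1$, and the $N$ equations that define $\calK_0(N)$ are linearly dependent.
\end{enumerate}
Then there are $e\geq0$ and a nonzero $r^*\in\calK_e(N)$ such that $\calK_0(N)=\{fr^*\mid f\in\R[z],\ \deg f\leq e\}$. Moreover, if $N'\geq N$ and $\calK_0(N')\neq\{0\}$, then $r^*\in\calK_0(N')$.
\end{lemapp}

\begin{proof}
Write $\calK_l=\calK_l(N)$. The definition gives $\calK_{l+1}+z\calK_{l+1}\subseteq\calK_l$. We first show that
\begin{equation}\label{eq:step}
\dim\calK_l\leq\dim\calK_{l+1}+1\quad\text{for all }l\geq0.
\end{equation}

In case (i), pass to complex coefficients, which does not change the dimensions. Each $r\in\calK_l$ has the form $r=(z-\sigma)\tilde r$. The sequence $\varepsilon=\tilde r(z)w$ satisfies $\varepsilon_{t+1}=\sigma\varepsilon_t$ for $0\leq t<N+l$. So the single linear condition $\varepsilon_0=0$ ensures that $\tilde r\in\calK_{l+1}$. This proves \eqref{eq:step}.

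In case (ii), $\calK_l$ is the left kernel of a Hankel matrix with $\nu-l+1$ rows and $N+l$ columns, for $0\leq l\leq\nu+1$. The right kernel of this matrix is
\[
\calZ_l=\{\xi\in\R[z]\mid\deg\xi<N+l,\ \xi(z)w_t=0\text{ for }0\leq t\leq\nu-l\}.
\]
We have $\calZ_0\neq\{0\}$ and $\calZ_l+z\calZ_l\subseteq\calZ_{l+1}$, so $\dim\calZ_{l+1}\geq\dim\calZ_l+1$. The rank-nullity theorem gives $\dim\calK_l=\nu+1-N-2l+\dim\calZ_l$, and \eqref{eq:step} follows for $l\leq\nu$. For $l>\nu$ it is trivial.

Let $e$ be the largest index with $\calK_e\neq\{0\}$, and take a nonzero $r^*\in\calK_e$. By \eqref{eq:step}, $\dim\calK_0\leq e+1$. The $e+1$ independent elements $r^*,zr^*,\ldots,z^er^*$ lie in $\calK_0$, so they span it.

Finally, a nonzero element of $\calK_0(N')\subseteq\calK_0(N)$ has the form $fr^*$ with $f\neq0$ and $\deg f\leq e$. The sequence $\varepsilon=r^*(z)w$ vanishes for $0\leq t<N+e$, and in particular for $0\leq t<\deg f$. It also satisfies $f(z)\varepsilon_t=0$ for $0\leq t<N'$. This recursion forces $\varepsilon_t=0$ for $0\leq t<N'+\deg f$. Hence $r^*\in\calK_0(N')$.
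\end{proof}

The second lemma says that the true system is almost never in a null subset of $\Sigma_T$ that is selected from the data. Its proof is the usual Gaussian conditioning argument for adaptive linear measurements, see for instance \cite{TWW}. Null sets in an affine space are taken with respect to the Lebesgue measure of its own dimension. In a single point, only the empty set is null.

\begin{lemapp}\label{lem:gauss}
Fix an experiment and $T\geq n-1$. Let $E\subseteq\R^{2n+1}\times\R^{T+1}$ be a Borel set such that, for every output record $Y$ that can occur, $\{\theta\in\Sigma_T\mid(\theta,Y)\in E\}$ is a null subset of $\Sigma_T$. Then $(\bar\theta,Y)\notin E$ for almost every $(\bar\theta,\eta)$.
\end{lemapp}

\begin{proof}
Give $(\bar\theta,\eta)$ the standard Gaussian distribution, which has the same null sets as Lebesgue measure. Let $\Pi_T$ be the orthogonal projector onto $\calR_T$, and let $\theta_T$ be the point of least norm in $\Sigma_T$. We show by induction that, given $y_0,\ldots,y_T$, the vector $\bar\theta$ is Gaussian with mean $\theta_T$ and covariance $\Pi_T$.

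For $T=n-1$, this holds because $\bar\theta$ and $\eta$ are independent. For $T\geq n$, we have $y_T=\langle\bar\theta,\phi\rangle$, where
\[
\phi=(u_{T-n},\ldots,u_T,y_{T-n},\ldots,y_{T-1})
\]
is a function of $y_0,\ldots,y_{T-1}$. Given these outputs, $\bar\theta-\theta_{T-1}$ is a standard Gaussian vector in $\calR_{T-1}$. Observing $y_T$ amounts to observing its projection onto the span of $\Pi_{T-1}\phi$. The complementary component is independent of this projection, and it is a standard Gaussian vector in $\calR_{T-1}\cap\phi^\perp=\calR_T$. This completes the induction.

The conditional distribution of $\bar\theta$ given $Y$ thus has a density on $\Sigma_T$. So the event $(\bar\theta,Y)\in E$ has conditional probability zero, and hence probability zero.
\end{proof}

The last result is due to Ostrowski \cite{Ost}. For the algebraic form stated here, see \cite{Kol}. In Lemma~\ref{lem:trans}, the field $L$ is that of the meromorphic germs at $0$.

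\begin{lemapp}\label{lem:ostrowski}
Let $K\subseteq L$ be differential fields, both with field of constants $\C$. Let $t_1,\ldots,t_r\in L$ have derivatives in $K$. If $t_1,\ldots,t_r$ are algebraically dependent over $K$, then there are $c_1,\ldots,c_r\in\C$, not all zero, such that $c_1t_1+\cdots+c_rt_r\in K$.
\end{lemapp}

\end{document}
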